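\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tlX}{\mathbf{X}}
\newcommand{\tlW}{\overline{\mathbf{X}}}
\newcommand{\tlG}{\mathbf{G}}
\newcommand{\tlU}{\mathbin{\mathbf{U}}}
\newcommand{\tlR}{\mathbin{\mathbf{R}}}
\newcommand{\AP}{\mathcal{AP}}
\newcommand{\req}{\mathsf{req}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\w}[1]{\mathit{#1}}

\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}
\title{Finite LTL Formulas Whose Small Automata Must Encode Arbitrary Regular Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper proves a lower bound to accompany the tableau construction of Huang and Cleaveland. That construction turns a Finite LTL formula in positive normal form with $n$ distinct subformulas into a nondeterministic finite automaton (NFA) with at most $2^n$ states, each of which accepts exactly the models of a formula. For each fixed $\gamma>0$ and all large $n$ we give a formula with at most $n$ distinct subformulas, over $\log_2 n+O(1)$ propositions, with two properties. It has an NFA with $O(n)$ states. Yet every NFA for it with at most $2^{(1-\gamma)n}$ states simulates, after a recoding of the input, every right-to-left deterministic automaton with up to $\Omega(n)$ states. Consider now any logic that is closed under Boolean operations, right quotients and inverse uniform morphisms. If it misses even one regular language, then for large $n$ an NFA for our formula whose states are described exactly in that logic needs more than $2^{(1-\gamma)n}$ states. The same holds for Finite LTL extended with any finite set of regular operators.
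\end{abstract}
\end{frontmatter}

\section{Introduction}

Linear temporal logic~\cite{pnueli} is usually put to work by translating its formulas into automata~\cite{vw}. When the executions of interest are finite, the target of the translation is an ordinary nondeterministic finite automaton, or NFA~\cite{dgv}. The size of this automaton drives the cost of the analyses that follow.

Huang and Cleaveland~\cite{hc} give a direct tableau construction for their logic Finite LTL, and they stress two of its features. First, a formula in positive normal form with $n$ distinct subformulas yields at most $2^n$ states, with no constant in the exponent. Second, the states remain linked to the logic: each accepts exactly the models of a formula. The link supports formula debugging and is the basis of their work on query checking~\cite{hcq}. They propose the linear-time mu-calculus as a next target for the method.

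Taken alone, the size bound leaves little room for improvement. The formula $\tlG(\lnot a\lor\tlX^n b)$ has $n+O(1)$ subformulas, and a standard fooling-set argument shows that it needs $2^n$ states. Such formulas are hard for all automata, however, so they say nothing about the cost of the link. One might still hope for a construction that produces a small automaton whenever one exists and describes each of its states by a formula. If Finite LTL were too weak for the descriptions, one could add modular counting or a few automaton-defined operators.

We show that, under mild closure assumptions, no logic short of all the regular languages will do. For each fixed $\gamma>0$ we build formulas $\phi_n$ that have at most $n$ distinct subformulas and have NFAs with $O(n)$ states. Every NFA for $\phi_n$ with at most $2^{(1-\gamma)n}$ states turns out to be universal. Given any deterministic automaton with up to $\Omega(n)$ states, we can recode its inputs so that the set of NFA states accepting a recoded word reveals the state that the deterministic automaton reaches on the reversed word. The language of $\phi_n$ is star-free, but its small automata contain every fixed finite monoid once $n$ is large.

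So a single family of formulas defeats all of these logics at once, with an exponent arbitrarily close to that of the tableau. The mu-calculus, or something equally expressive, is needed to describe the states of small automata even when the input formula is in plain Finite LTL.

The idea is to make a word carry a program and some hidden signals. The formula asks that either no signal of a certain kind occurs, or the signals are inconsistent with the program. Too many signals are possible for a small automaton to check that all are absent. It can, however, run the program and check the single signal that would be consistent. We show that it has essentially no other choice.

Section~\ref{sec:background} discusses related work. Section~\ref{sec:ltl} fixes notation and states the main theorem. The formulas and their small automata are built in Section~\ref{sec:formulas}, and the lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:consequences} draws the consequences for logics, and Section~\ref{sec:conclusion} concludes.

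\section{Background}\label{sec:background}

Identifying states with formulas, or with sets of formulas, is common to many translations of temporal logic~\cite{couvreur,dgv,vw}. Their sizes are normally compared with worst-case bounds that hold for all automata. Wolper~\cite{wolper} extends temporal logic with operators defined by grammars. Vardi~\cite{vardi} studies a temporal fixpoint calculus, and De Giacomo and Vardi~\cite{dgv} introduce LDL$_f$, which has the full power of regular expressions on finite traces.

Automata theory offers several classes of NFAs that are defined by restricting the languages of states. In the residual automata of Denis et al.~\cite{dlt}, each state accepts a left quotient of the whole language, and this can cost exponentially many states. The atomic automata of Brzozowski and Tamm~\cite{bt} allow Boolean combinations of left quotients. The subatomic automata of Myers et al.~\cite{mmu} allow Boolean combinations of two-sided quotients. For a star-free language, all three kinds have star-free state languages, so our bound applies to them. The restrictions we consider are much weaker, since state languages need have no connection with the quotients of the accepted language.

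Arrighi et al.~\cite{arrighi} prove the closest structural separation that we know. They give binary languages with NFAs of size $O(n^2)$ whose partially ordered NFAs need more than $2^{n-1}$ states. In algebraic terms, that result forces small automata to have cycles other than self-loops, whereas ours forces them to contain arbitrary monoids. We know of no earlier result of the latter kind.

Our proof borrows three ideas. Hiding bits behind an index function, so that a bound on queries becomes a bound on communication, goes back to Raz and McKenzie~\cite{rm}. The induction in Lemma~\ref{lem:rectangle} adapts the argument of Kaibel and Weltge~\cite{kw} for unique disjointness. The removal of poorly expanding sets in Lemma~\ref{lem:walks} is a standard device for expander graphs; see Krivelevich~\cite{kriv}. All three steps are proved below in the form needed.

\section{Finite LTL and Labelled Automata}\label{sec:ltl}

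This section recalls the logic and the tableau theorem of~\cite{hc} and states our result. We write $[m]$ for $\{1,\ldots,m\}$.

\subsection{Syntax and Semantics}

Formulas are built from a finite set $\AP$ of propositions using $\lnot$, $\land$, $\tlX$ and $\tlU$. They are interpreted over words $\pi\in(2^{\AP})^*$, including the empty word $\varepsilon$. The first letter of $\pi$ is $\pi_0$, and $\pi(i)$ is the suffix obtained by deleting $i\le|\pi|$ letters.

\begin{definition}[Finite LTL Semantics]
The Boolean operators have their usual meaning, and:
\begin{itemize}
\item $\pi\models a$ iff $\pi\ne\varepsilon$ and $a\in\pi_0$;
\item $\pi\models\tlX\phi$ iff $\pi\neq\varepsilon$ and $\pi(1)\models\phi$;
\item $\pi\models\phi_1\tlU\phi_2$ iff there is $j\le|\pi|$ with $\pi(j)\models\phi_2$ and $\pi(i)\models\phi_1$ for all $i<j$.
\end{itemize}
\end{definition}

The duals of $\land$, $\tlX$ and $\tlU$ are $\lor$, $\tlW$ and $\tlR$. We also use $\to$, $\w{true}$, $\w{false}$ and $\tlG\phi=\w{false}\tlR\phi$. The formula $\w{end}=\tlW\w{false}$ holds only on $\varepsilon$.

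A formula is in \emph{positive normal form} (PNF) if it is built from propositions and their negations using $\land,\lor,\tlX,\tlW,\tlU,\tlR$. We write $S(\phi)$ for the set of distinct subformulas of $\phi$. Pushing negations inward yields a PNF formula and increases $|S(\phi)|$ by at most a constant factor. The models of a formula form a first-order definable, hence star-free, language~\cite{mp}.

\subsection{Labels and Simulation}

An \emph{NFA for $\phi$} has alphabet $2^{\AP}$ and accepts exactly the models of $\phi$. In an NFA with state set $Q$, we write $p\xrightarrow{w}q$ if the word $w$ labels a path from $p$ to $q$. The language accepted from $q$ is $L(q)$, and
\[
\w{acc}(w)=\{q\in Q\mid w\in L(q)\}.
\]
Note that $\w{acc}(uw)$ is determined by $u$ and $\w{acc}(w)$.

\begin{theorem}[Tableau Construction~\cite{hc}]\label{thm:tableau}
Every PNF formula $\phi$ has an NFA whose states are the subsets of $S(\phi)$ and in which $L(q)$ is the set of models of $\bigwedge q$.
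\end{theorem}

A morphism between free monoids is \emph{uniform} if it sends all letters to words of the same positive length.

\begin{definition}[Simulation]\label{def:sim}
Let $D$ be a deterministic finite automaton (DFA) with alphabet $\Theta$, state set $P$, initial state $p_I$ and transition maps $\delta_a\colon P\to P$. An NFA with alphabet $\Sigma$ and state set $Q$ \emph{simulates} $D$ if there are a uniform morphism $\eta\colon\Theta^*\to\Sigma^*$, a word $v\in\Sigma^*$ and a map $\w{dec}\colon 2^Q\to P$ such that
\[
\w{dec}\bigl(\w{acc}(\eta(a_1\ldots a_t)\,v)\bigr)=\delta_{a_1}(\delta_{a_2}(\cdots\delta_{a_t}(p_I)\cdots))
\]
for every word $a_1\ldots a_t\in\Theta^*$.
\end{definition}

The DFA thus reads its input from right to left. The next two sections prove the following theorem.

\begin{theorem}[Forced Simulation]\label{thm:main}
For every $\gamma\in(0,1)$ there is a constant $C$ such that, for all sufficiently large $n$, there is a PNF formula $\phi_n$ over at most $\log_2 n+C$ propositions with $|S(\phi_n)|\le n$ and the following properties.
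\begin{enumerate}
\item Some NFA for $\phi_n$ has at most $Cn$ states.
\item Every NFA for $\phi_n$ with at most $2^{(1-\gamma)n}$ states simulates every DFA with at most $n/C$ states.
\end{enumerate}
\end{theorem}

\section{The Formulas}\label{sec:formulas}

The construction has three integer parameters: $k\ge7$, an even $h\ge4$, and $N\ge1$. Eventually $k$ and $h$ will depend only on $\gamma$, while $N$ will grow with $n$. Put $m=kN$ and $d=2k^2$, and call the elements of $[m]$ \emph{indices}. We first fix a graph on the indices.

\begin{lemma}[Expansion]\label{lem:expander}
There are sets $\w{succ}(r)\subseteq[m]$ of size at most $d$, for $r\in[m]$, such that $\w{succ}(A)=\bigcup_{r\in A}\w{succ}(r)$ meets $B$ whenever $A,B\subseteq[m]$ both have at least $N$ elements.
\end{lemma}

\begin{proof}
Let each index choose $d$ successors uniformly and independently. For fixed $A$ and $B$ of size $N$, the probability that $\w{succ}(A)$ misses $B$ is $(1-1/k)^{dN}\le e^{-2m}$. There are at most $4^m<e^{2m}$ such pairs.
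\end{proof}

\subsection{Histories}

We begin with an idealized alphabet in which signals are directly visible.

\begin{definition}[Instructions, Signals and Histories]\mbox{}
\begin{enumerate}
\item The set of \emph{values} is $V=\{0,1,\ldots,m\}$. The \emph{instructions} are the following $m+2$ maps on $V$: the identity $\id$; for each $j\in[m]$, the transposition $\tau_j$ of $0$ and $j$; and the map $\kappa$ that sends $1$ to $0$ and fixes all other values.
\item The \emph{signals} are $\req_r$, $\yes_r$ and $\no_r$ for $r\in[m]$. Each has an index $r$ and one of three \emph{types}. Signals of type $\req$ are \emph{requests}, and the others are \emph{tokens}.
\item A \emph{round} is a pair $(Z,f)$ of a set of signals and an instruction. A \emph{history} is a sequence $(Z_0,f_0)\ldots(Z_{T-1},f_{T-1})$ of $T\ge0$ rounds. Its values are $c_T=0$ and $c_t=f_t(c_{t+1})$ for $t<T$.
\end{enumerate}
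\end{definition}

The instructions form a program that runs from right to left. A request $\req_j$ in round $t$ claims that $c_t=j$. A token reports whether $c_t=0$.

Treat signals and instructions as propositions, so that round $(Z,f)$ is the letter $Z\cup\{f\}$. For a given history, write $\psi[t]$ if the suffix starting at round $t$ satisfies $\psi$. Define
\begin{align*}
\alpha_0&=\textstyle\bigwedge_{r}\lnot\no_r,\\
\alpha_1&=\lnot(\tau_1\lor\kappa)\tlU(\tau_1\land\tlX\alpha_0),\\
\alpha_j&=\lnot\tau_j\tlU(\tau_j\land\tlX\alpha_0)\qquad(2\le j\le m),\\
\beta&=\textstyle\bigvee_{f}\bigvee_{i:\,f(i)=0}(f\land\tlX\alpha_i).
\end{align*}
The formula $\beta$ has $m+3$ disjuncts. At time $T$, the formula $\alpha_0$ is true and every other $\alpha_j$ is false. For $t<T$ and $j\in[m]$, a case distinction on $f_t$ gives
\begin{align}
\alpha_j[t]&\iff\text{there is $i$ with $f_t(i)=j$ and $\alpha_i[t+1]$},\label{eq:alpha}\\
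\beta[t]&\iff\text{there is $i$ with $f_t(i)=0$ and $\alpha_i[t+1]$}.\label{eq:beta}
\end{align}

\begin{definition}[Consistency]
A history is \emph{consistent} if it satisfies $\w{cons}=\tlG\chi$, where $\chi$ is the conjunction of the following formulas.
\begin{itemize}
\item[(C1)] $\sigma\to\tlX\bigl(\w{end}\lor\bigvee_{s\in\w{succ}(r)}(\yes_s\lor\no_s)\bigr)$, for each signal $\sigma$, where $r$ is the index of $\sigma$.
\item[(C2)] $\req_j\to\alpha_j$, for each $j\in[m]$.
\item[(C3)] $\yes_r\to\beta$, for each $r\in[m]$.
\end{itemize}
We put $\theta=\lnot\w{cons}\lor\tlG\bigwedge_j\lnot\req_j$.
\end{definition}

Thus $\theta$ fails exactly on the consistent histories that contain a request. It has $O(dm)$ distinct subformulas. The next lemma shows that requests cannot lie, and that a truthful request can always be backed up by a walk in the graph.

\begin{lemma}[Requests and Values]\label{lem:truth}\mbox{}
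\begin{enumerate}
\item If a history is consistent and $\req_j\in Z_t$, then $c_t=j$.
\item Suppose that $T\ge1$ and $c_0\ne0$. Let $r_0=c_0$ and $r_{t+1}\in\w{succ}(r_t)$ for $t<T-1$. Suppose that $Z_0=\{\req_{r_0}\}$ and that, for $0<t<T$, the set $Z_t$ is $\{\yes_{r_t}\}$ if $c_t=0$ and $\{\no_{r_t}\}$ otherwise. Then the history violates $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Part 1, (C1) shows that every round after $t$ contains a token. We prove by downward induction on $u$, for $t<u\le T$, that $\alpha_i[u]$ implies $c_u=i$. This is clear for $u=T$. For $u<T$ and $i\ne0$ it follows from~\eqref{eq:alpha}. If $u<T$ and $\alpha_0[u]$ holds, then the token in round $u$ has type $\yes$. So $\beta[u]$ holds by (C3), and~\eqref{eq:beta} gives $c_u=0$. Finally, (C2) gives $\alpha_j[t]$, and one more use of~\eqref{eq:alpha} gives $c_t=j$.

For Part 2, we have $\alpha_0[t]$ whenever $c_t=0$. Downward induction using~\eqref{eq:alpha} therefore gives $\alpha_{c_t}[t]$ for all $t$. This proves (C2) and, by~\eqref{eq:beta}, also (C3). Condition (C1) holds by the choice of the $r_t$. The history is thus consistent and contains a request.
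\end{proof}

\begin{example}[A Consistent History]
The instruction sequence $\id,\tau_5,\id$ has values $c_0=c_1=5$ and $c_2=c_3=0$. Let $r\in\w{succ}(5)$ and $s\in\w{succ}(r)$. The signal sets $\{\req_5\},\{\no_r\},\{\yes_s\}$ give a consistent history. With these instructions, no consistent history has any other request in round $0$.
\end{example}

\subsection{Encoding Histories as Words}

We now hide each signal in a pair of letters at distance $N$. Let $Y$ be the family of subsets of $[h]$ of size $h/2$. The propositions are of three kinds.
\begin{itemize}
\item Propositions $x_b$, for $b\in Y$, give each letter an \emph{$x$-set} $\{b\mid x_b\text{ holds}\}\subseteq Y$.
\item Propositions $y_i$, for $i\in[h]$, give each letter a \emph{$y$-set} $\{i\mid y_i\text{ holds}\}$.
\item A further $\lceil\log_2(7m+3)\rceil$ propositions spell a \emph{tag} in binary. The tags are the numbers $0,\ldots,6m-1$ and the $m+2$ instructions. No tag has the all-false code.
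\end{itemize}

\begin{definition}[Encoding]\label{def:encoding}
A \emph{block} is a word of length $6m+1$ whose tags are $0,1,\ldots,6m-1$ followed by an instruction, and whose $y$-sets all belong to $Y$. A word is \emph{well formed} if it is a concatenation of zero or more blocks.

The first $6m$ letters of a block form three consecutive \emph{fields} of length $2m$, one for each type of signal. A field consists of $k$ \emph{groups}, each with $N$ \emph{left} letters followed by $N$ \emph{right} letters. The signal of that type with index $r$ is assigned the $r$th left letter and the $r$th right letter of the field. These lie in the same group, at distance $N$.

A signal is \emph{present} if the $y$-set of its right letter belongs to the $x$-set of its left letter. A block \emph{encodes} the round formed by its present signals and its instruction. A well-formed word encodes a history block by block.
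\end{definition}

\begin{lemma}[The Formula $\phi$]\label{lem:formula}
There is a PNF formula $\phi$ whose models are the ill-formed words together with the encodings of histories that satisfy $\theta$. Moreover,
\[
|S(\phi)|\le(h+C_1)N+C_2,
\]
where $C_1$ depends only on $k$, and $C_2$ only on $k$ and $h$.
\end{lemma}

\begin{proof}
For each tag $g$, let $\w{tag}_g$ be the conjunction of literals that spells its code, bracketed from the left. Common prefixes are shared, so these formulas have $O(m)$ subformulas in total. All of them are false on $\varepsilon$. Let $\w{ins}$ be the disjunction of $\w{tag}_f$ over the instructions $f$, and let $\w{bnd}=\w{tag}_0\lor\w{end}$. Let $\w{half}$ be a propositional formula saying that the $y$-set is in $Y$. Well-formedness is defined by
\[
\w{wf}=\w{bnd}\land\tlG(\w{end}\lor(\w{half}\land\w{step})),
\]
where
\[
\w{step}=\bigvee_{g<6m-1}(\w{tag}_g\land\tlX\w{tag}_{g+1})\lor(\w{tag}_{6m-1}\land\tlX\w{ins})\lor(\w{ins}\land\tlX\w{bnd}).
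\]
Next define
\begin{align*}
\w{one}&=\bigvee_{b\in Y}\Bigl(x_b\land\bigwedge_{i\in b}\tlX^Ny_i\Bigr),\\
\w{zero}&=\tlW^{N+1}\w{false}\lor\bigvee_{b\in Y}\Bigl(\lnot x_b\land\bigwedge_{i\in b}\tlX^Ny_i\Bigr).
\end{align*}
No member of $Y$ contains another. In a well-formed word, therefore, $\w{one}$ holds at the left letter of a signal exactly when the signal is present. Also, $\tlW^{N+1}\w{false}$ holds exactly on words of length at most $N$. Hence $\w{zero}$ agrees with $\lnot\w{one}$ on every suffix of a well-formed word.

We translate a formula $\psi$ over histories into a formula $\psi^\circ$ over words. The translation commutes with $\lnot$ and $\land$. If $\sigma$ is a signal whose left letter has tag $g$, and $f$ is an instruction, then
\begin{align*}
\sigma^\circ&=\lnot\w{tag}_g\tlU(\w{tag}_g\land\w{one}),\\
f^\circ&=\lnot\w{ins}\tlU\w{tag}_f,\\
(\tlX\psi)^\circ&=\lnot\w{ins}\tlU(\w{ins}\land\tlX\psi^\circ),\\
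(\psi_1\tlU\psi_2)^\circ&=(\w{bnd}\to\psi_1^\circ)\tlU(\w{bnd}\land\psi_2^\circ).
\end{align*}
The suffixes of a well-formed word that satisfy $\w{bnd}$ are exactly its well-formed suffixes. By structural induction, a well-formed word satisfies $\psi^\circ$ iff the history it encodes satisfies $\psi$.

Convert $\lnot\w{wf}\lor\theta^\circ$ into PNF, treating $\w{one}$ as a proposition, and then replace $\lnot\w{one}$ by $\w{zero}$. Let $\phi$ be the result. The replacement has no effect on well-formed words. Ill-formed words satisfy the first disjunct, in which nothing is replaced. So $\phi$ has the stated models.

The formulas $\tlX^ty_i$ with $t\le N$ and $i\in[h]$ number $h(N+1)$, and they are shared by $\w{one}$ and $\w{zero}$. The chain $\tlW^{N+1}\w{false}$ contributes $N+O(1)$ subformulas. The remaining subformulas of $\w{one}$ and $\w{zero}$, and those arising from $\w{half}$, are bounded in number by a function of $h$. Everything else contributes $O(dm)=O(k^3N)$ subformulas, with an absolute implied constant.
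\end{proof}

\subsection{A Small Automaton}

\begin{lemma}[Linear-Size NFA]\label{lem:small}
The formula $\phi$ has an NFA with at most $C_3N$ states, where $C_3$ depends only on $k$ and $h$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:truth}(1), a history satisfies $\theta$ iff it is inconsistent or there is no $t$ with $c_t\ne0$ and $\req_{c_t}\in Z_t$. We first recognize this condition by an automaton that reads whole rounds $(Z,f)$ and has several initial states. Its states are as follows, with $r,j\in[m]$ unless stated otherwise.
\begin{itemize}
\item The state $\top$ is accepting and loops on every round.
\item For $j\in V$, the state $\w{val}_j$ may move to any $\w{val}_i$ with $f(i)=j$, provided that $j=0$ or $\req_j\notin Z$. Among these states only $\w{val}_0$ is accepting. Together they accept the histories in which $\req_{c_t}$ never occurs in round $t$.
\item The state $\w{see}_r$ moves to $\top$ if $\no_r\in Z$. Together these states accept the models of $\lnot\alpha_0$.
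\item The state $\w{ref}_j$ is accepting. On $\tau_j$ it may move to any $\w{see}_r$. If $j=1$, it moves to $\top$ on $\kappa$. On all other instructions it loops. By~\eqref{eq:alpha} it accepts the models of $\lnot\alpha_j$.
\item The state $\w{both}_r$ has the transitions of $\w{ref}_1$, provided that $\no_r\in Z$. Together these states accept the models of $\lnot\alpha_0\land\lnot\alpha_1$.
\item The state $\w{gap}_r$ moves to $\top$ if $Z$ has no token with index in $\w{succ}(r)$.
\item For each signal $\sigma$, with index $r$, the state $\w{hit}_\sigma$ may loop on any round. When $\sigma\in Z$ it has further options. It may move to $\w{gap}_r$. If $\sigma=\req_r$, it may take any transition of $\w{ref}_r$. If $\sigma=\yes_r$, it may move to any $\w{see}_s$ when $f=\id$, to $\w{ref}_j$ when $f=\tau_j$, and to any $\w{both}_s$ when $f=\kappa$.
\end{itemize}
No other states are accepting. The three further options of $\w{hit}_\sigma$ detect violations of (C1), (C2) and (C3), respectively, the last by~\eqref{eq:beta}. Taking all $\w{val}_j$ and $\w{hit}_\sigma$ as initial states therefore gives an automaton for $\theta$ with $8m+2$ states.

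The transitions from any one state depend only on $f$ and on a fixed set of at most $2d$ signals. An NFA that reads a block letter by letter recognizes the left and right letters of these signals by their tags. For each signal it stores a blank, an $x$-set, or one of the two outcomes. At the instruction letter it takes a transition of the automaton above and clears its store. This needs at most $(8m+2)(2^{|Y|}+3)^{2d}$ states and is correct on well-formed words.

The ill-formed words are accepted by a DFA with $6m+2$ states. The union of the two automata, with one new initial state, is an NFA for $\phi$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

Throughout this section $M$ is an arbitrary NFA for $\phi$ whose state set $Q$ satisfies
\begin{equation}\label{eq:small}
|Q|\le2^{\lambda N},\qquad\text{where }\lambda=\frac{k-6}{k+2}\,(\log_2|Y|-1).
\end{equation}
We show in turn that $M$ cannot exclude all signals, that it must therefore keep information about the value $c_t$, and that this information suffices to simulate DFAs.

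\subsection{Signals That an Automaton Cannot Exclude}

\begin{definition}[Contents and Rectangles]
A \emph{content} of width $m$ assigns values to variables $a_1,b_1,\ldots,a_m,b_m$, with $a_r\subseteq Y$ and $b_r\in Y$. Its \emph{pattern} is $\{r\mid b_r\in a_r\}$. It is \emph{silent} if its pattern is empty.

Divide the variables into two sides so that $a_r$ and $b_r$ are on opposite sides for every $r$. A \emph{rectangle} is the product of a set of assignments to one side and a set of assignments to the other. It \emph{excludes} $r$ if none of its members has pattern $\{r\}$.
\end{definition}

There are $(|Y|2^{|Y|-1})^m$ silent contents of width $m$.

\begin{lemma}[Cost of Exclusion]\label{lem:rectangle}
A rectangle of any width that excludes $e$ indices contains at most a fraction $(2/|Y|)^e$ of the silent contents.
\end{lemma}

\begin{proof}
We use induction on $e$; the case $e=0$ is trivial. Let $R$ have width $m$ and exclude $e\ge1$ indices, one of which we may take to be $m$. For $H\subseteq Y$, let $R_H$ consist of the contents $w$ of width $m-1$ such that $(w,a,b)\in R$ for some $a\subseteq H$ and $b\in Y\setminus H$. The conditions on $a$ and $b$ concern opposite sides, so $R_H$ is a rectangle. They also force $b\notin a$, so $R_H$ excludes the other $e-1$ indices.

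Fix a silent $w$ of width $m-1$. The pairs $(a,b)$ with $(w,a,b)\in R$ form a product $A\times B$. Because $R$ excludes $m$, each such pair has $b\notin a$. Map it to
\[
H=a\cup(B\setminus\{b\}).
\]
This map is injective, since $a=H\setminus B$ and $\{b\}=B\setminus H$. Moreover, $w\in R_H$ for every $H$ in its image.

Summing over $w$, the number of silent members of $R$ is at most the sum, over all $H$, of the numbers of silent members of $R_H$. By induction this is at most
\[
2^{|Y|}\,(2/|Y|)^{e-1}\,(|Y|2^{|Y|-1})^{m-1}=(2/|Y|)^{e}\,(|Y|2^{|Y|-1})^{m}.\qedhere
\]
\end{proof}

\begin{lemma}[Unnoticed Signals]\label{lem:blind}
For each instruction $f$ there is a block $z_f$ that encodes $(\emptyset,f)$ and has the following property. Suppose that $p\xrightarrow{z_f}p'$ in $M$, and let $\xi$ be a type. Then there are at least $6N$ indices $r$ such that $p\xrightarrow{w}p'$ for some block $w$ that encodes $(\{\xi_r\},f)$.
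\end{lemma}

\begin{proof}
Fix a type $\xi$. Identify a content with the field of type $\xi$ in which the $r$th left letter has $x$-set $a_r$ and the $r$th right letter has $y$-set $b_r$. The unused $x$-sets and $y$-sets are given fixed legal values.

Cut the field in the middle of each of its $k$ groups, obtaining $k+1$ pieces. The variables $a_r$ and $b_r$ always lie in adjacent pieces. Choose a state of $M$ for each of the $k$ cuts and for both ends. The contents that label a path through these $k+2$ states form a rectangle, whose sides are the even and the odd pieces.

By~\eqref{eq:small}, the number of choices is $|Q|^{k+2}\le(|Y|/2)^{(k-6)N}$. Consider the rectangles that exclude more than $(k-6)N$ indices. By Lemma~\ref{lem:rectangle}, together they contain at most a fraction $2/|Y|<1$ of the silent contents. Choose a silent field $z_\xi$ that lies in none of them. Whenever $q\xrightarrow{z_\xi}q'$, the rectangle of such a path has at least $6N$ indices $r$ that it does not exclude. For each of these, a field with pattern $\{r\}$ also leads from $q$ to $q'$.

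Let $z_f$ consist of the three fields $z_\xi$ followed by a legal letter with tag $f$. Given a path on $z_f$, replace its segment on the field $z_\xi$ as above.
\end{proof}

We call these indices $r$ \emph{available} for type $\xi$ at the step $p\xrightarrow{z_f}p'$. The replacement keeps both endpoints, so it can be made in all blocks of a run at once.

\subsection{Walks Through Available Indices}

A \emph{walk through} sets $W_0,\ldots,W_t\subseteq[m]$ is a sequence of indices $r_i\in W_i$ with $r_{i+1}\in\w{succ}(r_i)$ for all $i<t$. In the next lemma it matters that $E$ is chosen before the later sets are known.

\begin{lemma}[Robust Starting Points]\label{lem:walks}
Let $W_0,\ldots,W_N\subseteq[m]$ each have at least $6N$ elements. There is a set $E\subseteq W_0$ with $|E|\ge5N$ and the following property. For all $t\ge N$ and all further sets $W_{N+1},\ldots,W_t$ of size at least $6N$, every $j\in E$ begins a walk through $W_0,\ldots,W_t$.
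\end{lemma}

\begin{proof}
We construct sets $E_i\subseteq W_i$ with $|E_i|\ge5N$, for $i=N,\ldots,0$. Let $E_N=W_N$. Given $E_{i+1}$, call $B\subseteq W_i$ \emph{poor} if $|\w{succ}(B)\cap E_{i+1}|\le2|B|$.

No poor set has size between $N$ and $2N$. Indeed, for a set $B$ of that size, Lemma~\ref{lem:expander} shows that $\w{succ}(B)$ misses fewer than $N$ indices, and so contains more than $4N$ elements of $E_{i+1}$.

Let $B$ be a largest poor set among those of size less than $N$; the empty set is a candidate. Put $E_i=W_i\setminus B$. If a nonempty $A\subseteq E_i$ with $|A|\le N$ were poor, then $A\cup B$ would be poor. Its size would be less than $2N$, hence less than $N$, contradicting the choice of $B$. So every $A\subseteq E_i$ with $|A|\le N$ has at least $2|A|$ successors in $E_{i+1}$.

Take $E=E_0$ and let $j\in E$. By induction on $i$, the walks from $j$ reach at least $\min(2^i,N)$ elements of $E_i$. In particular they reach at least $N$ elements of $W_N$. This settles the case $t=N$.

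Now let $t>N$. For $N<i\le t$, at least $N$ elements of $W_i$ begin a walk through $W_i,\ldots,W_t$. This follows by downward induction, because fewer than $N$ indices lack a successor in any given set of size $N$. By Lemma~\ref{lem:expander}, one of the elements of $W_N$ reached from $j$ has a successor that begins a walk through $W_{N+1},\ldots,W_t$.
\end{proof}

For an instruction sequence $u=f_0\ldots f_{T-1}$, write
\[
z(u)=z_{f_0}\cdots z_{f_{T-1}},\qquad \bar u=f_0\circ\cdots\circ f_{T-1},\qquad c(u)=\bar u(0).
\]
The word $z(u)$ encodes a history without signals, so $M$ accepts it.

\begin{lemma}[States Rule Out Values]\label{lem:knowledge}
Suppose that $z(\id^{N+1})$ leads from the initial state of $M$ to $q$. Then at least $5N$ values lie outside the set $\{c(u)\mid z(u)\in L(q)\}$.
\end{lemma}

\begin{proof}
Fix a path to $q$ on $z(\id^{N+1})$, and number its blocks $0,\ldots,N$. Let $W_0$ be the set of indices available for $\req$ in block $0$. For $1\le t\le N$, let $W_t$ be the set of indices available for $\no$ in block $t$. Let $E$ be given by Lemma~\ref{lem:walks}. We show that $c(u)\notin E$ whenever $z(u)\in L(q)$.

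Suppose instead that $c(u)=j\in E$. Extend the fixed path to an accepting run on $z(\id^{N+1}u)$. This word encodes a history, of length $T$ say, with $c_0=\cdots=c_{N+1}=j\ne0$. For $N<t<T$, let $W_t$ be the set of indices available in block $t$ for $\yes$ if $c_t=0$, and for $\no$ otherwise. Lemma~\ref{lem:walks} provides a walk $r_0=j,r_1,\ldots,r_{T-1}$ through $W_0,\ldots,W_{T-1}$.

Use Lemma~\ref{lem:blind} to insert into each block $t$ the signal with index $r_t$ and the type just specified. The resulting well-formed word is still accepted by $M$. By Lemma~\ref{lem:truth}(2), it encodes a history that violates $\theta$. This contradicts Lemma~\ref{lem:formula}.
\end{proof}

\subsection{From Partial Information to Simulation}

Lemma~\ref{lem:knowledge} only says that $M$ can rule out some of the values. We obtain exact information by considering a situation in which $M$ knows as little as possible.

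\begin{lemma}[Simulation]\label{lem:simulation}
The NFA $M$ simulates every DFA with at most $5N$ states.
\end{lemma}

\begin{proof}
For an instruction sequence $u$, define
\[
\w{vals}(u)=\{c(u')\mid\w{acc}(z(u'))=\w{acc}(z(u))\},
\]
where $u'$ ranges over instruction sequences. This set is nonempty and depends only on $\w{acc}(z(u))$.

Since $M$ accepts $z(\id^{N+1}u)$, the set $\w{acc}(z(u))$ contains a state $q$ as in Lemma~\ref{lem:knowledge}. Hence $|\w{vals}(u)|\le|V|-5N$.

If $\w{acc}(z(u'))=\w{acc}(z(u))$, then $\w{acc}(z(su'))=\w{acc}(z(su))$ for every instruction sequence $s$. Therefore $\bar s(\w{vals}(u))\subseteq\w{vals}(su)$. Choose $u_0$ so that $e=|\w{vals}(u_0)|$ is as large as possible. By maximality,
\begin{equation}\label{eq:exact}
|\bar s(\w{vals}(u))|=e\quad\text{implies}\quad\w{vals}(su)=\bar s(\w{vals}(u)).
\end{equation}

Every map $V\to V$ has the form $\bar s$. Indeed, the $\tau_j$ generate all permutations, and a conjugate of $\kappa$ merges any chosen value into any other. An arbitrary map is obtained by merging each of its fibres into one representative and then applying a permutation.

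Now let $D$ be a DFA as in Definition~\ref{def:sim}, with $|P|\le5N$. Since $e+5N\le|V|$, we may identify $P$ with a subset of $V$ and choose $J\subseteq V\setminus P$ with $|J|=e-1$. Some permutation takes $\w{vals}(u_0)$ to $J\cup\{p_I\}$. By~\eqref{eq:exact}, there is thus a sequence $u_1$ with $\w{vals}(u_1)=J\cup\{p_I\}$.

For each $a\in\Theta$, choose $s_a$ so that $\bar s_a$ acts as $\delta_a$ on $P$ and fixes all other values. By padding with $\id$ we make all the $s_a$ have the same positive length. The map $\bar s_a$ takes each set $J\cup\{p\}$ with $p\in P$ onto $J\cup\{\delta_a(p)\}$, which again has $e$ elements. Induction on $t$ using~\eqref{eq:exact} gives
\[
\w{vals}(s_{a_1}\cdots s_{a_t}u_1)=J\cup\{\delta_{a_1}(\cdots\delta_{a_t}(p_I)\cdots)\}.
\]
Put $\eta(a)=z(s_a)$ and $v=z(u_1)$. Let $\w{dec}$ send $\w{acc}(z(u))$ to the element of $\w{vals}(u)\cap P$ whenever there is exactly one, and define it arbitrarily on all other sets. This is well defined and satisfies Definition~\ref{def:sim}.
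\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $k\ge7$ with $(k-6)/(k+2)>1-\gamma$. This fixes $C_1$. Put $B=h+C_1+1$. Since $2^h/(h+1)\le|Y|\le2^h$, the ratio $\lambda/B$ tends to $(k-6)/(k+2)$ as $h$ grows. Fix an even $h\ge4$ with $\lambda/B>1-\gamma$.

Given $n$, let $N=\lfloor n/B\rfloor$, and let $\phi_n$ be the formula of Lemma~\ref{lem:formula}. For large $n$ we have
\[
N\ge C_2,\qquad\lambda N\ge(1-\gamma)n,\qquad5N\ge n/B.
\]
The first inequality gives $|S(\phi_n)|\le BN\le n$. The number of propositions is $h+|Y|+\lceil\log_2(7kN+3)\rceil$, which is at most $\log_2n$ plus a constant. Part 1 follows from Lemma~\ref{lem:small}. By the second inequality, every NFA in Part 2 satisfies~\eqref{eq:small}. Part 2 then follows from Lemma~\ref{lem:simulation} and the third inequality, once $C\ge B$.
\end{proof}

\section{Consequences for Tableau Constructions}\label{sec:consequences}

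Fix $\gamma$, and let $C$ and $\phi_n$ be as in Theorem~\ref{thm:main}. In this section $n$ is always large enough for that theorem to apply.

\subsection{Logics for Labelling States}

We identify a logic with the class of languages that it defines.

\begin{definition}[Closed Classes and Labelled Automata]
A class $\mathcal C$ of languages over finite alphabets is \emph{closed} if it is closed under Boolean operations, under right quotients $L\mapsto\{w\mid wv\in L\}$, and under inverse images by uniform morphisms. An NFA is \emph{$\mathcal C$-labelled} if $L(q)\in\mathcal C$ for each of its states $q$.
\end{definition}

No bound is placed on the size of the labels or on the effort needed to find them.

\begin{corollary}[Dichotomy for Labels]\label{cor:dichotomy}
Let $\mathcal C$ be a closed class.
\begin{enumerate}
\item If $\mathcal C$ contains every regular language, then $\phi_n$ has a $\mathcal C$-labelled NFA with at most $Cn$ states.
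\item Otherwise, for all sufficiently large $n$, every $\mathcal C$-labelled NFA for $\phi_n$ has more than $2^{(1-\gamma)n}$ states.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case every NFA is $\mathcal C$-labelled. In the second, let $K\notin\mathcal C$ be regular, and let $D$ be a DFA for the reversal of $K$. Suppose that $n/C$ is at least the size of $D$, and that some $\mathcal C$-labelled NFA for $\phi_n$ has at most $2^{(1-\gamma)n}$ states. Then this NFA simulates $D$.

Let $L$ be the set of words $w$ for which $\w{dec}(\w{acc}(w))$ is an accepting state of $D$. This is a Boolean combination of the languages $L(q)$, so $L\in\mathcal C$. But $K=\{w\mid\eta(w)v\in L\}$, and hence $K\in\mathcal C$, a contradiction.
\end{proof}

The first case covers the linear-time mu-calculus and LDL$_f$. The second covers every variety of regular languages other than the variety of all of them. Examples are the star-free languages, which include all Finite LTL labels, and the languages of first-order logic with modular counting quantifiers~\cite{stt}. The class need not consist of regular languages. For instance, $\mathrm{AC}^0$ is closed and misses parity~\cite{fss}, so first-order labels with arbitrary numerical predicates do not help either.

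Another way to enrich the labels is to add operators in the manner of Wolper~\cite{wolper}. A \emph{regular operator} of arity $j$ and size $s$ is given by an $s$-state DFA over $2^{[j]}$. Applied to $\psi_1,\ldots,\psi_j$, it holds on $\pi$ iff the DFA accepts the sequence of truth values of these formulas on $\pi(|\pi|),\ldots,\pi(1),\pi(0)$. The operators of Finite LTL are regular operators of size at most $4$.

\begin{corollary}[Additional Operators]\label{cor:operators}
Let $4\le s\le n/(2C)$. Suppose that every state language of an NFA for $\phi_n$ is defined by a formula built from propositions and regular operators of size at most $s$. Then the NFA has more than $2^{(1-\gamma)n}$ states.
\end{corollary}

\begin{proof}
List the subformulas of all the labels, with arguments before the formulas that use them. Give each subformula a component that reads a word from right to left. For a proposition this is a two-state component that stores its truth value. For any other subformula it is the DFA of its outermost operator, fed by earlier components. For every initial segment of the list, the tuple of component states on $aw$ is determined by the letter $a$ and the tuple on $w$.

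Fix words $u$ and $v$. We claim that the tuple on $u^iv$ is eventually periodic in $i$, with a period that has no prime factor greater than $s$. Suppose that the components considered so far have eventual period $e$. Along large $i$ in one residue class modulo $e$, each further factor $u^e$ applies the same map to the state of the next component. That map acts on at most $s$ states, so including the component multiplies the period by an integer that is at most $s$. The claim follows by induction. In particular, $\w{acc}(u^iv)$ has such a period.

By Bertrand's postulate there is a prime $p$ with $s<p\le2s\le n/C$. If the NFA had at most $2^{(1-\gamma)n}$ states, it would simulate the one-letter DFA that counts modulo $p$. Every eventual period of the corresponding sequence $\w{acc}(\eta(a)^iv)$ would then be divisible by $p$, a contradiction.
\end{proof}

The theorem also restricts the structure of small automata directly. The \emph{transition monoid} of an NFA consists of the relations that words induce on its states. One monoid \emph{divides} another if it is a quotient of a submonoid of the other.

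\begin{corollary}[Transition Monoids]\label{cor:monoid}
Every monoid with at most $n/C$ elements divides the transition monoid of every NFA for $\phi_n$ with at most $2^{(1-\gamma)n}$ states.
\end{corollary}

\begin{proof}
Given such a monoid $H$, simulate the DFA with $\Theta=P=H$, $p_I=1$ and $\delta_a(x)=ax$. If $\eta(w)$ and $\eta(w')$ induce the same relation, then $\w{acc}(\eta(w)v)=\w{acc}(\eta(w')v)$. So $w$ and $w'$ have the same product in $H$. Sending the relation of $\eta(w)$ to the product of $w$ is therefore a well-defined morphism from a submonoid onto $H$.
\end{proof}

\subsection{Discussion of the Bounds}

\paragraph{Tightness}
The threshold $2^{(1-\gamma)n}$ in Theorem~\ref{thm:main} cannot be raised to $2^n$. By Theorem~\ref{thm:tableau}, the tableau has at most $2^n$ states and star-free state languages, so it cannot simulate a counter modulo $2$.

The size $Cn$ of the small automaton cannot be lowered to $(1-\gamma)n$. The reachable subset construction would then give an automaton with at most $2^{(1-\gamma)n}$ states, all accepting quotients of a star-free language.

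Finally, the size $n/C$ of the simulated DFAs is optimal up to a constant factor. The eventual period of the powers of a relation on $s$ points divides $\mathrm{lcm}(1,\ldots,s)$. Hence an NFA with $s$ states cannot simulate a counter modulo a prime greater than $s$.

\paragraph{Exact and approximate labels}
The cost comes from requiring labels to describe states exactly. Take any NFA for a formula with language $L$. Assign to each state $q$ the intersection $\widehat L(q)$ of the left quotients of $L$ by the words that lead to $q$, as in the universal automaton~\cite{ls}. This language is star-free and contains $L(q)$. It equals $L$ at the initial state, and $a\widehat L(q')\subseteq\widehat L(q)$ for each transition $q\xrightarrow{a}q'$. Labels that only need to be sound in this sense therefore cost no extra states.

\paragraph{Scope}
We measure formulas by their distinct subformulas, because that is the quantity in the exponent of Theorem~\ref{thm:tableau}. Written out as a tree, $\phi_n$ has length polynomial in $n$, and we do not claim the same exponent for that measure. The alphabet has $O(n)$ letters rather than a fixed number. The constant $C$ is very large, so the result is an asymptotic limit on constructions and makes no prediction about benchmark formulas.

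\section{Conclusion}\label{sec:conclusion}

We have constructed Finite LTL formulas that have linear-size NFAs, but whose NFAs must simulate all sufficiently small DFAs until their size comes within an arbitrarily small fraction of the tableau's exponent. For these formulas, the bound of Huang and Cleaveland is essentially optimal among constructions that describe their states exactly in Finite LTL. It remains so for every closed logic that misses a regular language, and for every extension by finitely many regular operators.

Two questions remain. One is whether the theorem holds over a fixed set of propositions with NFAs of linear size. The other is which natural fragments of Finite LTL admit exactly labelled automata that are only polynomially larger than their smallest NFAs.

\end{document}
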